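# Stability and instability results for the wave equation with degenerate Kelvin–Voigt damping and a dominant boundary time delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation with a bounded Kelvin–Voigt coefficient $a\ge0$ on a smooth bounded domain of $\mathbb R^N$. Some boundary components are clamped, and the others carry the feedback $-\delta u_t(t)-ku_t(t-\tau)$. Let $N\ge2$, and assume that the sum of $a$ and the distance to the controlled boundary is comparable to a Lipschitz function. We prove that the viscosity compensates some delayed gain $|k|>\delta$ if and only if its mean over every small ball centered on that boundary is at least a fixed multiple of the radius. If this condition holds, there is $\gamma>0$ such that the system is strongly stable for every delay when $k^2<\delta^2+\gamma^2$, with the resolvent growth of the uncontrolled system. No geometric control condition is needed. If it fails, then for every delay and every $|k|>\delta$ the problem is ill-posed when $\delta=0$, and the semigroup grows exactly like $(|k|/\delta)^{t/\tau}$ when $\delta>0$. We also treat large gains with small delays, and we give the corresponding criterion for a string with a remote viscoelastic part having a monotone edge.

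**Keywords.** Wave equation; Kelvin–Voigt damping; boundary delay; robustness; Carleman estimate.

## 1. Introduction

A velocity feedback at the boundary of an elastic body can become destabilizing when it is applied with an arbitrarily small delay. The usual remedy is to add a stronger instantaneous feedback, which presupposes a device that reacts without delay. The viscosity of the material needs no device. In this paper we ask how much viscosity is needed to replace the instantaneous feedback, and where it must be placed.

Let $\Omega\subset\mathbb R^N$ be a bounded connected open set with $C^\infty$ boundary $\Gamma_0\cup\Gamma_1$, where $\Gamma_0$ and $\Gamma_1$ are closed, disjoint and nonempty. We consider the system

$$
\begin{cases}
u_{tt}-\operatorname{div}(\nabla u+a\nabla u_t)=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\Gamma_0\times(0,\infty),\\
(\nabla u+a\nabla u_t)\cdot\nu=-\delta u_t(x,t)-k\,u_t(x,t-\tau)&\text{on }\Gamma_1\times(0,\infty),\\
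(u,u_t)(\cdot,0)=(u_0,u_1)&\text{in }\Omega,\\
u_t=y_0&\text{on }\Gamma_1\times(-\tau,0),
\end{cases}\tag{1.1}
$$

where $0\le a\in L^\infty(\Omega)$, $\delta\ge0$, $k\in\mathbb R$ and $\tau>0$. We write $d(x)=\operatorname{dist}(x,\Gamma_1)$ and define the *thickness* of the damping at $\Gamma_1$ by

$$
\Theta(a)=\liminf_{r\to0}\ \inf_{x_0\in\Gamma_1}\ \frac1{r^{N+1}}\int_{\Omega\cap B(x_0,r)}a\,dx\in[0,\infty].
$$

The main stability result uses the following hypothesis:

$$
\text{there is a Lipschitz function }\mu\ge0\text{ on }\overline\Omega\text{ such that }\ \mu\le a\le C(\mu+d)\ \text{ a.e.}\tag{H}
$$

Equivalently, $a+d$ is comparable to a Lipschitz function. This holds if $a$ is Lipschitz near $\Gamma_1$, if it has a positive lower bound there, or if it is any measurable function with $a\le Cd$. It imposes nothing away from $\Gamma_1$.

In 1986, Datko, Lagnese and Polis [6] exhibited the destabilizing effect of small delays on a string, and showed that internal friction protects small gains. Morgül [16] studied robustness for damped strings in 1995. In 1996, Logemann, Rebarber and Weiss [14] related robustness to the high frequency behavior of the transfer function. In 2006, Nicaise and Pignotti [17] treated (1.1) with $a=0$. They obtained exponential decay for $0<k<\delta$ under a geometric condition, and destabilizing sequences of delays for $k\ge\delta$. In 2010, Ammari, Nicaise and Pignotti [1] asked whether an interior velocity term can offset a boundary delay in several dimensions.

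The result closest to ours is due to Nicaise and Pignotti [18] in 2016. They proved exponential stability of (1.1) for $\delta=0$ and small $k$, assuming a geometric condition, $a\in C^{1,1}$, and $a\ge a_0>0$ near $\Gamma_1$. In 2020, Ghader, Nasser and Wehbe [8] considered a string in which $a$ is a step function vanishing near $\Gamma_1$. They obtained energy decay of order $t^{-4}$, or exponential decay, according to the position of the step. For unit stiffness their hypothesis reads $k^2<2\delta-1$, which forces $|k|<\delta$. More recently, Bastin, Coron and Hayat [3] showed that diffusion restores robustness for a system of transport equations.

Thus the viscosity absorbs the delay in [18], whereas the instantaneous feedback does so in [8]. Our aim is to find the dividing line. We prove the following.

1. If (H) holds and $\Theta(a)>0$, then (1.1) is well-posed, and there is $\gamma>0$ such that it is strongly stable for every $\tau$ when $k^2<\delta^2+\gamma^2$. It is then exponentially or polynomially stable exactly when the uncontrolled system is (Theorem 2.1).
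2. If $N\ge2$ and $\Theta(a)=0$, then for every $\tau$ and every $|k|>\delta$ the problem is ill-posed or exponentially unstable (Theorem 3.1). This needs no regularity of $a$.
3. Let $\delta=0$ and assume (H). Then all positive gains tolerate small delays if and only if $\Theta(a)=\infty$ (Theorem 4.1).
4. For a string whose viscoelastic part is away from $\Gamma_1$ and has a monotone edge, we give a necessary and sufficient condition for compensation (Theorem 5.1). Step coefficients violate it.

For power laws the two geometries behave in opposite ways. If $N\ge2$ and $a\asymp d^{\alpha}$ near $\Gamma_1$, compensation occurs exactly when $\alpha\le1$. For a remote part of a string whose edge vanishes to order $\alpha$, it occurs exactly when $\alpha\ge1$. Hypothesis (H) cannot be omitted from the first result (Proposition 3.4). Our constant $\gamma$ is not explicit.

The difficulty is that the trace inequality $\int_{\Gamma_1}|v|^2\le C\int_\Omega a|\nabla v|^2$, on which the energy method relies, already fails for $a=d$. We replace it by an inequality that uses the equation, in the spirit of the Logvinenko–Sereda theorem [15]. The proof combines observation at the scale of one wavelength with a doubling inequality for boundary layers. The idea of deriving doubling from a Carleman estimate goes back to Donnelly and Fefferman [7]. We also adapt the cutoff at the level $a\sim|\lambda|^{-1}$, where $\lambda$ is the frequency, used by Burq and Sun [5]. The instability comes from glancing waves, which also cause the loss of trace regularity in the undamped Neumann problem [10, 20].

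Sections 2 and 3 treat the cases $\Theta(a)>0$ and $\Theta(a)=0$. Section 4 concerns small delays, and Section 5 concerns the string. Standard results are recalled in Appendix A.

## 2. Wave equation with Kelvin–Voigt damping thick at the boundary

### 2.1. Formulation of the problem

Let $\|\cdot\|$ be the norm of $L^2(\Omega)$. We set
$$
V=\{u\in H^1(\Omega):u|_{\Gamma_0}=0\},\qquad X=V\times L^2(\Omega),\qquad Y=L^2(\Gamma_1),
$$
and give $V$ the norm $\|\nabla u\|$. The norm of $L^2(0,T;Y)$ is denoted by $\|\cdot\|_T$.

Let $f\in L^1(0,T;L^2)$, $\mathbf p\in L^2(0,T;L^2)^N$ and $g\in L^2(0,T;Y)$. A *solution with sources $(f,\mathbf p)$ and normal stress $g$* is a function $u\in C([0,T];V)\cap C^1([0,T];L^2)$ such that $\sqrt a\,\nabla u\in H^1(0,T;L^2)^N$, $u|_{\Gamma_1}\in H^1(0,T;Y)$, and
$$
\frac d{dt}\int_\Omega u_t\bar\varphi+\int_\Omega(\nabla u+a\nabla u_t)\cdot\nabla\bar\varphi=\int_\Omega\big(f\bar\varphi+\sqrt a\,\mathbf p\cdot\nabla\bar\varphi\big)+\int_{\Gamma_1}g\bar\varphi
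$$
for all $\varphi\in V$. The sources are zero unless they are mentioned. We write $y=\partial_t(u|_{\Gamma_1})$ and $E_0(t)=\frac12\|(u,u_t)(t)\|_X^2$.

Given $\kappa>0$, $h\in L^2(0,T;Y)$, sources, and an initial state in $X$, there is exactly one solution with $g=h-\kappa y$. It satisfies
$$
E_0(t)+\int_0^t\|\sqrt a\,\nabla u_t\|^2=E_0(0)+\operatorname{Re}\int_0^t\big(\langle f,u_t\rangle+\langle\mathbf p,\sqrt a\,\nabla u_t\rangle+\langle g,y\rangle_Y\big).\tag{2.1}
$$
For $f=0$ this is the theorem of Weiss and Tucsnak [22], applied to the damping operator $u\mapsto\sqrt2\,(\sqrt a\,\nabla u,\sqrt\kappa\,u|_{\Gamma_1})$. The term $f$ is added by Duhamel's formula. Every solution is of this form, with $h=g+\kappa y$, so (2.1) always holds. It implies, uniformly in $T$,
$$
\sup_{[0,T]}E_0+\|y\|_T^2\le C_\kappa\big(E_0(0)+\|h\|_T^2+\|f\|_{L^1L^2}^2+\|\mathbf p\|_{L^2L^2}^2\big).\tag{2.2}
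$$
We denote by $\mathcal G_\kappa$ the map $h\mapsto y$ for zero initial state. It is causal and translation invariant, and its norm is at most $1/\kappa$.

A solution of (1.1) is a solution with $g=-\delta y-ky(\cdot-\tau)$, where $y=y_0$ on $(-\tau,0)$. It is unique, by (2.1) applied on successive intervals of length $\tau$. As in [17], we put $\eta(\rho,t)=y(t-\tau\rho)$ and work in $\mathcal H=X\times L^2(0,1;Y)$, with the energy
$$
E(t)=\tfrac12\|(u,u_t,\eta)\|_{\mathcal H}^2=E_0(t)+\tfrac12\int_{t-\tau}^t\|y\|_Y^2 .
$$
We call (1.1) *well-posed* if every datum in $\mathcal H$ gives a global solution, with $E(t)\le C_TE(0)$ on $[0,T]$. By (2.2), this is always the case when $\delta>0$.

For $U=(u,v)\in V\times V$ with $\operatorname{div}(\nabla u+a\nabla v)\in L^2(\Omega)$, let
$$
\mathcal LU=\big(v,\operatorname{div}(\nabla u+a\nabla v)\big),\qquad \sigma_\nu(U)=(\nabla u+a\nabla v)\cdot\nu|_{\Gamma_1}.
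$$
The uncontrolled system is generated by the m-dissipative restriction $\mathcal A_0$ of $\mathcal L$ to $\{\sigma_\nu(U)=0\}$. We define $\mathcal A(U,\eta)=(\mathcal LU,-\tau^{-1}\eta_\rho)$ on the pairs satisfying
$$
\eta\in H^1(0,1;Y),\qquad \eta(0)=v|_{\Gamma_1},\qquad\sigma_\nu(U)=-\delta\eta(0)-k\eta(1).
$$
When (1.1) is well-posed, its solutions form a $C_0$-semigroup with generator $\mathcal A$. Indeed, the Laplace transform of the weak formulation shows that $\mathcal A$ extends the generator. Moreover $s-\mathcal A$ is injective for large $s>0$, since the form $\|\nabla u\|^2+s(\delta+ke^{-s\tau})\|u\|_Y^2$ is then positive definite on $V$.

### 2.2. Stability for every delay

**Theorem 2.1.** *Let $N\ge1$. Assume (H) and $\Theta(a)>0$. Then (1.1) is well-posed for all $\delta\ge0$, $k\in\mathbb R$ and $\tau>0$. Moreover, there is $\gamma>0$, depending only on $\Omega$, $\Gamma_1$ and $a$, such that the following hold for every $\tau>0$ whenever $k^2<\delta^2+\gamma^2$.*

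*(a) The semigroup $e^{t\mathcal A}$ is bounded and strongly stable.*

*(b) We have $i\mathbb R\subset\rho(\mathcal A)\cap\rho(\mathcal A_0)$ and, with constants independent of $\lambda\in\mathbb R$,*
$$
1+\|(i\lambda-\mathcal A)^{-1}\|\asymp1+\|(i\lambda-\mathcal A_0)^{-1}\| .
$$

*(c) The semigroup $e^{t\mathcal A}$ is exponentially stable, or polynomially stable of a given order, if and only if $e^{t\mathcal A_0}$ is.*

The proof rests on an estimate for the stationary problem
$$
i\lambda U-\mathcal LU=F=(f_1,f_2)\in X,\qquad\sigma_\nu(U)=g\in Y,\qquad\lambda\in\mathbb R.\tag{2.3}
$$
For $v,\varphi\in V$ we set
$$
b(v,\varphi)=\int_\Omega(\nabla v\cdot\nabla\bar\varphi-\lambda^2v\bar\varphi),\qquad
\ell(\varphi)=b(v,\varphi)+i\lambda\int_\Omega a\nabla v\cdot\nabla\bar\varphi,\qquad D=\int_\Omega a|\nabla v|^2 .
$$
If $U=(u,v)$ solves (2.3), then $i\lambda u=v+f_1$, and Green's formula gives
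$$
\ell(\varphi)=-\int_\Omega\nabla f_1\cdot\nabla\bar\varphi+i\lambda\int_\Omega f_2\bar\varphi+i\lambda\int_{\Gamma_1}g\bar\varphi,\tag{2.4}
$$
$$
D=\operatorname{Re}\langle g,v\rangle_Y+\operatorname{Re}\langle F,U\rangle_X.\tag{2.5}
$$

By complex conjugation, it is enough to prove high frequency estimates for $\lambda\ge1$. For such $\lambda$ we write
$$
|v|_\lambda^2=|\nabla v|^2+\lambda^2|v|^2,\qquad\|v\|_\lambda^2=\int_\Omega|v|_\lambda^2,\qquad Q^2=\sup_{\|\varphi\|_\lambda\le1}|\ell(\varphi)|^2+\lambda D .
$$
Integration along the normals to $\Gamma_1$ gives
$$
\lambda\|\varphi\|_Y^2\le C\int_{\{d<1/\lambda\}}|\varphi|_\lambda^2 .\tag{2.6}
$$
Hence the solutions of (2.3) satisfy
$$
Q^2\le C\big(\|F\|_X^2+\lambda\|g\|_Y^2+\lambda D\big).\tag{2.7}
$$

**Proposition 2.2.** *Assume (H) and $\Theta(a)>0$. There are $C$ and $\lambda_0$ such that*
$$
\int_{\{d<1/\lambda\}}|v|_\lambda^2\le CQ^2\qquad\text{for all }v\in V\text{ and }\lambda\ge\lambda_0.\tag{2.8}
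$$
*Moreover, for all $\lambda\in\mathbb R$, every solution of (2.3) satisfies*
$$
\|v\|_Y^2\le C\big(\|g\|_Y^2+D+\|F\|_X^2\big).\tag{2.9}
$$

We need five lemmas, in which the hypotheses of the proposition are in force. We use the functions
$$
q=\frac{\mu}{d+1/\lambda},\qquad\omega=\frac1{1+\lambda d},\qquad m=\min(\lambda a,1).
$$
Let $Z=\{z\in H^2(\Omega)\cap V:\partial_\nu z|_{\Gamma_1}=0\}$. For $z\in Z$ we put
$$
I(R)=\int_{\{d<R/\lambda\}}|z|_\lambda^2,\qquad J=\int_\Omega\omega\Big(\lambda^{-2}|(\Delta+\lambda^2)z|^2+m|\nabla z|^2\Big).
$$

**Lemma 2.3.** *For every $\varepsilon>0$ we have $\int_{\{q\ge\varepsilon\}}|v|_\lambda^2\le C_\varepsilon Q^2$.*

*Proof.* Let $\psi=\theta(q)$, where $\theta$ is Lipschitz, $0\le\theta\le1$, $\theta=0$ on $[0,\varepsilon/2]$ and $\theta=1$ on $[\varepsilon,\infty)$. Where $\psi\ne0$ we have $\lambda a\ge\varepsilon/2$, so
$$
\int_{\{\psi\ne0\}}(1+\lambda a)|\nabla v|^2\le CQ^2 .
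$$
Where $\nabla\psi\ne0$ we have $q\le\varepsilon$. There $a\le C(d+1/\lambda)$ by (H), and $|\nabla\psi|\le C/(d+1/\lambda)$. Hence $(1+\lambda a)|\nabla\psi|^2\le C\lambda^2$. Taking the real part of $\ell(\psi^2v)$, we obtain
$$
\lambda^2\|\psi v\|^2=\|\psi\nabla v\|^2+2\operatorname{Re}\int_\Omega(1+i\lambda a)\psi\bar v\,\nabla v\cdot\nabla\psi-\operatorname{Re}\ell(\psi^2v)\le CQ^2+CQ\lambda\|\psi v\|.
$$
Thus $\lambda\|\psi v\|\le CQ$. ∎

The next lemma reduces the problem to the Helmholtz operator.

**Lemma 2.4.** *Every $v\in V$ can be written $v=w+z$, with $z\in Z$ and $\int_\Omega\omega|w|_\lambda^2+J\le CQ^2$.*

*Proof.* Let $\psi$ be the cutoff of the preceding proof for $\varepsilon=2$. Lemma 2.3 with $\varepsilon=1$ gives $|b(v,\psi\varphi)|\le CQ\|\varphi\|_\lambda$. Next,
$$
b(v,(1-\psi)\varphi)=\ell((1-\psi)\varphi)-i\lambda\int_\Omega a\nabla v\cdot\nabla\big((1-\psi)\bar\varphi\big),
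$$
and $\lambda a\le C/\omega$ on $\{q\le2\}$. Therefore
$$
|b(v,\varphi)|\le CQ\Big(\int_\Omega\omega^{-1}|\varphi|_\lambda^2\Big)^{1/2}.
$$
Let $w\in V$ solve $\int_\Omega(\nabla w\cdot\nabla\bar\varphi+\lambda^2w\bar\varphi)=b(v,\varphi)$ for all $\varphi\in V$. We take $\varphi=\omega w$. Since $|\nabla\omega|\le\lambda\omega$, we get
$$
\frac12\int_\Omega\omega|w|_\lambda^2\le CQ\Big(\int_\Omega\omega|w|_\lambda^2\Big)^{1/2},
$$
which is the bound for $w$.

The function $z=v-w$ satisfies $b(z,\varphi)=2\lambda^2\int_\Omega w\bar\varphi$. By elliptic regularity, $z\in Z$ and $(\Delta+\lambda^2)z=-2\lambda^2w$. Finally $m|\nabla z|^2\le2\lambda a|\nabla v|^2+2|\nabla w|^2$, so $J\le CQ^2$. ∎

**Lemma 2.5.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $I(2)\le\varepsilon I(4)+C_\varepsilon J$ for all $z\in Z$ and $\lambda\ge C_\varepsilon$.*

*Proof.* Let $x_0\in\Gamma_1$ and $B_R=\Omega\cap B(x_0,R/\lambda)$. If $\lambda\mu(x_0)\ge1+\operatorname{Lip}\mu$, then $m=1$ on $B_1$. Otherwise (H) gives $\lambda a\le C$ on $B_1$, so that $m\ge c\lambda a$ there. Since $\Theta(a)>0$, in both cases
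$$
\int_{B_1}m\ge c\lambda^{-N}\tag{2.10}
$$
for large $\lambda$, uniformly in $x_0$. We claim that, for $\lambda\ge C_\varepsilon$,
$$
\int_{B_3}|z|_\lambda^2\le\varepsilon\int_{B_4}|z|_\lambda^2+C_\varepsilon\int_{B_4}\Big(\lambda^{-2}|(\Delta+\lambda^2)z|^2+m|\nabla z|^2\Big).\tag{2.11}
$$

Suppose not. Then there are $\lambda_n\to\infty$, centers $x_n$ and functions $z_n$ violating (2.11) with $C_\varepsilon=n$. We dilate by $\lambda_n$ about $x_n$ and rotate, so that the boundaries converge smoothly to a hyperplane. We normalize $z_n$ to have $H^1$ norm one on the dilated $B_3$. On the dilated $B_4$, the sequence is bounded in $H^1$, and
$$
\|(\Delta+1)z_n\|_{L^2}\to0,\qquad\int m_n|\nabla z_n|^2\to0 .
$$
The local $H^2$ estimate for the Neumann problem is uniform in $n$. After flattening the boundary, a subsequence therefore converges in $H^1$ on a half ball of radius larger than $3$. Its limit $z$ is a nonzero solution of $\Delta z+z=0$.

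We may also assume that $m_n\to m_\infty$ weak-$*$ in $L^\infty$. Then $\int m_\infty|\nabla z|^2=0$, and $m_\infty\ne0$ by (2.10). The real analytic function $\nabla z$ thus vanishes on a set of positive measure, hence everywhere. This gives $z=-\Delta z=0$, a contradiction.

We now sum (2.11) over a maximal $1/\lambda$-separated subset of $\Gamma_1$. The sets $B_3$ cover $\{d<2/\lambda\}$. The sets $B_4$ have bounded overlap and lie in $\{d<4/\lambda\}$, where $\omega\ge1/5$. The lemma follows after renaming $\varepsilon$. ∎

To absorb $I(4)$ we use a Carleman weight with additional convexity at the scale $1/\lambda$.

**Lemma 2.6.** *There are $t_0\in(0,1]$ and $K_0\ge1$ with the following property. For $K\ge K_0$ and $\lambda\ge1$, set*
$$
\phi(t)=-K\Big(2\lambda t-\frac{\lambda t^2}{2t_0}+\log(1+\lambda t)\Big),\qquad\Phi=\phi(d).
$$
*Then every $z\in H^2(\Omega)$ with compact support in $\{0<d<t_0\}$ satisfies*
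$$
\int_\Omega\omega^2e^{2\Phi}|z|_\lambda^2\le C_K\lambda^{-2}\int_\Omega e^{2\Phi}|(\Delta+\lambda^2)z|^2 .
$$

*Proof.* We work in a fixed collar of $\Gamma_1$ on which $d$ is smooth. The constants $C$ and $C_1$ below do not depend on $t_0$, $K$ or $\lambda$. For $d\le t_0$ we have
$$
K\lambda\le-\phi'(d)\le3K\lambda,\qquad\phi''(d)=K\lambda(t_0^{-1}+\lambda\omega^2),\qquad|\Delta^2\Phi|\le C\lambda^2\phi''(d).
$$
Let $f=e^\Phi z$. Then $e^\Phi(\Delta+\lambda^2)z=P_+f+P_-f$, where
$$
P_+=\Delta+|\nabla\Phi|^2+\lambda^2,\qquad P_-=-2\nabla\Phi\cdot\nabla-\Delta\Phi .
$$
Integration by parts gives
$$
2\operatorname{Re}\langle P_+f,P_-f\rangle=\int_\Omega\Big(4\nabla^2\Phi(\nabla f,\nabla\bar f)+\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)|f|^2\Big).
$$
Here $\nabla^2\Phi=\phi''\,\nabla d\otimes\nabla d+\phi'\,\nabla^2d$ and $\nabla^2d\,\nabla d=0$. Hence, for $K$ large,
$$
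\|P_+f+P_-f\|^2\ge\|P_+f\|^2+3(K\lambda)^2\int_\Omega\phi''|f|^2-CK\lambda\|\nabla f\|^2 .
$$
From $\|\nabla f\|^2\le\|P_+f\|\|f\|+10(K\lambda)^2\|f\|^2$ we get
$$
CK\lambda\|\nabla f\|^2\le\tfrac12\|P_+f\|^2+C_1(K\lambda)^3\|f\|^2 .
$$
Choosing $t_0\le1/C_1$, we arrive at
$$
\|P_+f+P_-f\|^2\ge\tfrac12\|P_+f\|^2+2K^3\lambda^4\|\omega f\|^2 .
$$
Finally, pairing $P_+f$ with $\omega^2f$ gives
$$
\|\omega\nabla f\|^2\le2\|P_+f\|\|\omega f\|+C(K\lambda)^2\|\omega f\|^2 .
$$
The last two inequalities prove the lemma, since $e^\Phi|\nabla z|\le|\nabla f|+3K\lambda|f|$. ∎

**Lemma 2.7.** *There is $C_*$ such that $I(4)\le C_*(I(2)+J)$ for all $z\in Z$ and all large $\lambda$.*

*Proof.* Let $\mathcal O=\{t_0/8<d<t_0/4\}$. We multiply $z$ by a cutoff that vanishes for $d\le t_0/8$ and equals one for $d\ge t_0/4$, and apply Theorem A.2. Since $\|(\Delta+\lambda^2)z\|^2\le C\lambda^3J$, we get
$$
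\int_{\{d>t_0/4\}}|z|_\lambda^2\le e^{C_2\lambda}\Big(J+\int_{\mathcal O}|z|_\lambda^2\Big).\tag{2.12}
$$
Fix $K\ge K_0$ with $Kt_0/2>C_2$, and let
$$
W=\int_{\{2/\lambda<d<t_0/2\}}\omega^2e^{2\Phi}|z|_\lambda^2 .
$$
We apply Lemma 2.6 to $\chi(d)z$. Here $\chi$ rises from $0$ to $1$ on $[1/\lambda,2/\lambda]$, with $|\chi^{(j)}|\le C\lambda^j$, and returns to $0$ on $[t_0/2,3t_0/4]$. Using $e^{2\Phi}\le\omega$, we find
$$
W\le C\Big(I(2)+J+e^{2\phi(t_0/2)}\int_{\{d>t_0/2\}}|z|_\lambda^2\Big).
$$
For large $\lambda$ we have $\int_{\mathcal O}|z|_\lambda^2\le C\lambda^2e^{-2\phi(t_0/4)}W$. Also $\phi(t_0/2)-\phi(t_0/4)\le-K\lambda t_0/4$. By (2.12), the last term above is therefore at most
$$
C\lambda^2e^{(C_2-Kt_0/2)\lambda}(J+W).
$$
Hence $W\le C(I(2)+J)$ for large $\lambda$. It remains to note that $\omega^2e^{2\Phi}\ge e^{-24K}/25$ on $\{d<4/\lambda\}$. ∎

**Proof of Proposition 2.2.** Decompose $v$ as in Lemma 2.4. Lemma 2.5 with $\varepsilon=1/(2C_*)$ and Lemma 2.7 give $I(2)\le CJ\le CQ^2$. Together with the bound for $w$, this proves (2.8). For $|\lambda|\ge\lambda_0$, estimate (2.9) follows from (2.6)–(2.8).

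For the remaining frequencies we use only that $a\not\equiv0$. For every real $\lambda$, the map $v\mapsto\ell$ from $V$ to its antidual is a compact perturbation of a coercive operator. It is also injective. This is clear for $\lambda=0$. If $\lambda\ne0$ and $\ell=0$, then $\operatorname{Im}\ell(v)=0$ gives $a\nabla v=0$, so $(\Delta+\lambda^2)v=0$. By analyticity $\nabla v=0$, and hence $v=0$.

The map is therefore invertible, and by continuity its inverse is bounded uniformly for $|\lambda|\le\lambda_0$. By (2.4), $\|v\|_V\le C(\|F\|_X+\|g\|_Y)$ for these $\lambda$. ∎

We now pass to the time domain. The next lemma and the proof of Theorem 2.1 use only (2.9) and $a\not\equiv0$.

**Lemma 2.8.** *For every initial state in $X$ and every $g\in L^2(0,T;Y)$ there is a unique solution with normal stress $g$. With $\gamma>0$ and $C$ independent of $T$, it satisfies*
$$
\gamma^2\|y\|_T^2\le\|g\|_T^2+CE_0(0).\tag{2.13}
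$$

*Proof.* Let $h\in C_c^\infty((0,T);Y)$. Consider the solution on $[0,\infty)$ with zero initial state and $g=h-y$. By (2.2) and translation invariance, it is smooth in $t$ with values in $V$, and its derivatives are bounded. Put $B=\|g\|_T\|y\|_T$. Since $g=-y$ after time $T$, identity (2.1) gives
$$
\sup_tE_0\le B,\qquad\int_0^\infty\|\sqrt a\,\nabla u_t\|^2+\int_T^\infty\|g\|_Y^2\le B .
$$
The Laplace transform $\hat U$ of $(u,u_t)$ at $\varepsilon+i\lambda$ solves (2.3) with $F=-\varepsilon\hat U$ and normal stress $\hat g$. By (2.9) and Plancherel's theorem,
$$
\int_0^\infty e^{-2\varepsilon t}\|y\|_Y^2\,dt\le C\big(\|g\|_T^2+B+\varepsilon B\big).
$$
Letting $\varepsilon\to0$, we obtain $\|y\|_T\le C\|g\|_T$. By density, this holds for all $h\in L^2(0,T;Y)$.

Now $g=(I-\mathcal G_1)h$ and $h=g+y$, so $I-\mathcal G_1$ is bounded below on $L^2(0,T;Y)$. Since $\mathcal G_1$ is a contraction, $\ker(I-\mathcal G_1^*)=\ker(I-\mathcal G_1)=\{0\}$. Thus $I-\mathcal G_1$ is onto, and the lemma is proved for zero initial state.

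In general, we subtract the solution with the given initial state and $g=-y$. For that solution, $\|g\|_T^2=\|y\|_T^2\le E_0(0)$. ∎

**Proof of Theorem 2.1.** Well-posedness follows from Lemma 2.8 and (2.1), applied on successive intervals of length $\tau$.

For a solution of (2.3), put $S^2=\|F\|_X\|U\|_X+\|F\|_X^2$. After decreasing $\gamma$, estimates (2.5) and (2.9) give
$$
\gamma^2\|v\|_Y^2\le\|g\|_Y^2+CS^2.\tag{2.14}
$$
Let $k^2<\delta^2+\gamma^2$. We proceed in three steps.

**Step 1. Boundedness.** We have $g+\delta y=-ky(\cdot-\tau)$, and (2.1) gives $\operatorname{Re}\int_0^T\langle g,y\rangle_Y\ge-E_0(0)$. By (2.13),
$$
k^2\big(\|y\|_T^2+2E(0)\big)\ge\|g+\delta y\|_T^2\ge(\gamma^2+\delta^2)\|y\|_T^2-CE(0).
$$
Hence $\|y\|_T^2+\|g\|_T^2\le CE(0)$ uniformly in $T$. By (2.1), $E(t)\le CE(0)$ for all $t\ge0$.

**Step 2. The imaginary axis.** The equation $(i\lambda-\mathcal A)(U,\eta)=(F,f_3)$ gives
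$$
\eta(\rho)=e^{-i\lambda\tau\rho}v|_{\Gamma_1}+\tau\int_0^\rho e^{i\lambda\tau(\xi-\rho)}f_3(\xi)\,d\xi .
$$
It thus reduces to (2.3) with $g=-(\delta+ke^{-i\lambda\tau})v+h$, where $h$ is determined by $f_3$ and $\|h\|_Y\le C\|f_3\|$. By (2.5) and (2.14),
$$
\big(|k|\|v\|_Y+\|h\|_Y\big)^2\ge\|g+\delta v\|_Y^2\ge(\gamma^2+\delta^2)\|v\|_Y^2-CS^2 .
$$
Consequently
$$
\|v\|_Y\le C(S+\|h\|_Y).\tag{2.15}
$$
If $F=0$ and $h=0$, this gives $g=0$. Then $\ell=0$, so $v=0$ by the injectivity proved above.

For $\lambda\ne0$, the problem (2.4) for $v$ is a compact perturbation of a coercive problem, so it is uniquely solvable. For $\lambda=0$ we have $v=-f_1$, and $u$ is given by the Lax–Milgram theorem. Thus $i\mathbb R\subset\rho(\mathcal A)$. The same argument with $g=0$ gives $i\mathbb R\subset\rho(\mathcal A_0)$.

**Step 3. Comparison of the resolvents.** By continuity we may assume $|\lambda|\ge1$. Let $M=1+\|(i\lambda-\mathcal A)^{-1}\|$ and $M_0=1+\|(i\lambda-\mathcal A_0)^{-1}\|$. For data of norm at most one, put
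$$
(U,\eta)=(i\lambda-\mathcal A)^{-1}(F,f_3),\qquad\tilde U=(\tilde u,\tilde v)=(i\lambda-\mathcal A_0)^{-1}\tilde F .
$$
By (2.15), $\|g\|_Y+\|\eta\|\le C\sqrt M$. By (2.14), $\|\tilde v\|_Y\le C\sqrt{M_0}$.

Define $[F,\tilde U]=\int_\Omega(f_2\tilde v-\nabla f_1\cdot\nabla\tilde u)$. The bilinear form $\int_\Omega\big((1+i\lambda a)\nabla v\cdot\nabla\tilde v-\lambda^2v\tilde v\big)$ is symmetric. Evaluating it in two ways by (2.4), we get
$$
\big|[\tilde F,U]-[F,\tilde U]\big|=\Big|\int_{\Gamma_1}g\tilde v\Big|\le C\sqrt{MM_0}.
$$
Taking suprema over the data gives
$$
M\le C\big(M_0+\sqrt{MM_0}\big),\qquad M_0\le C\big(M+\sqrt{MM_0}\big).
$$
This proves (b). Assertions (a) and (c) now follow from Step 1 and Theorem A.1. ∎

The following consequence gives exponential decay with a localized damping that may vanish on all of $\Gamma_1$.

**Corollary 2.9.** *Assume (H), and let $a\ge cd$ on $\{d<3t_1\}$ for some $c,t_1>0$. Suppose that on $\{d>t_1\}$ the coefficient $a$ agrees with a bounded coefficient $a_*\ge0$ for which the Kelvin–Voigt equation with Dirichlet conditions on $\partial\Omega$ is exponentially stable. Then (1.1) is exponentially stable for every $\tau>0$ when $k^2<\delta^2+\gamma^2$.*

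The assumption on $a_*$ holds if $a_*$ has a positive lower bound. By [5, Theorem 1], it also holds if $a_*\in C^1(\overline\Omega)$, $|\nabla a_*|\le C\sqrt{a_*}$, and the geometric control hypotheses of that paper are satisfied.

*Proof.* Clearly $\Theta(a)>0$, so it is enough to bound $(i\lambda-\mathcal A_0)^{-1}$ for large $\lambda$. Let $U$ solve (2.3) with $g=0$. Then $D\le S^2$ and $Q^2\le C\lambda S^2$. Enlarging $\mu$, we may assume $\mu\ge cd/2$ on $\{d\le2t_1\}$. Lemma 2.3 and (2.8) then give
$$
\int_{\{d<2t_1\}}|v|_\lambda^2\le C\lambda S^2 .
$$
Let $\chi$ be a cutoff that vanishes for $d\le t_1$ and equals one for $d\ge2t_1$. Let $\tilde U$ solve the Dirichlet resolvent equation for $a_*$, with a datum $\tilde F$ of norm at most one. Denote its functional (2.4) by $\tilde\ell$. By assumption, $\|\tilde v\|+\|\sqrt{a_*}\,\nabla\tilde v\|\le C$ and $\|\tilde v\|_\lambda\le C\lambda$. Since $a$ has a positive lower bound on $\operatorname{supp}\nabla\chi$,
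$$
\big|\ell(\chi\bar{\tilde v})-\tilde\ell(\chi\bar v)\big|=\Big|\int_\Omega(1+i\lambda a)\nabla\chi\cdot(\tilde v\nabla v-v\nabla\tilde v)\Big|\le C\lambda S .
$$
Also $|\ell(\chi\bar{\tilde v})|\le C\lambda S$. The supremum over $\tilde F$ gives $\|\chi v\|_\lambda\le C\lambda S$. Hence $\|v\|_\lambda\le C\lambda S$ and $\|U\|_X\le CS$. This implies $\|U\|_X\le C\|F\|_X$. ∎

**Remark 2.10.** The conclusions of Theorem 2.1 also hold without (H) if $a\ge cd^\alpha$ near $\Gamma_1$ for some $\alpha\in[0,1)$. Indeed, for small $t_1$, integration along the normals gives
$$
\|v\|_Y^2\le CD+C\int_{\{t_1<d<2t_1\}}|v|^2 .
$$
The proof of Lemma 2.3, with a fixed cutoff, bounds the last integral by $C\lambda^{-2}Q^2$. So (2.9) holds.

## 3. Wave equation with Kelvin–Voigt damping thin at the boundary

In this section (H) is not assumed, except in Corollary 3.3.

**Theorem 3.1.** *Let $N\ge2$, $0\le a\in L^\infty(\Omega)$ and $\Theta(a)=0$. Let $\tau>0$ be arbitrary.*

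*(i) If $\delta=0$ and $k\ne0$, then (1.1) is ill-posed. For every $T\in(0,\tau]$ there is a sequence of solutions on $[0,T]$ with $E(0)\to0$ and $E(T)\ge1/2$.*

*(ii) If $|k|\ge\delta>0$, then $\|e^{t\mathcal A}\|\asymp(|k|/\delta)^{t/\tau}$ for $t\ge0$.*

**Lemma 3.2.** *Under these hypotheses, for every $T>0$ there are solutions $u_n$ with zero initial state such that $\|y_n\|_T=1$ and $\|g_n\|_T\to0$.*

*Proof.* **Step 1.** It suffices to find solutions $w_n$ with zero initial state, zero normal stress and boundary velocity $h_n\ne0$, whose sources satisfy
$$
\|f_n\|_{L^1L^2}^2+\|\mathbf p_n\|_{L^2L^2}^2=o\big(\|h_n\|_T^2\big).\tag{3.1}
$$
Indeed, let $u_n$ be the solution without sources, with zero initial state and $g_n=h_n-y_n$. Estimate (2.2), applied to $u_n-w_n$ with $\kappa=1$ and $h=0$, gives
$$
\|g_n\|_T=\|y_n-h_n\|_T=o(\|h_n\|_T).
$$
It then remains to normalize $u_n$.

**Step 2.** Choose $x_n\in\Gamma_1$ and $r=r_n\to0$ with
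$$
\varepsilon_n=r^{-N-1}\int_{\Omega\cap B(x_n,r)}a\to0 .
$$
Choose $R=R_n\to\infty$ so slowly that $R^2r\le1$ and $R^4\varepsilon_n\to0$, and put $\lambda=R^2/r$.

Let $\xi\in\mathbb R^{N-1}$ be geodesic coordinates on $\Gamma_1$ centered at $x_n$. In the boundary normal coordinates $(\xi,d)$ we have, on $B(x_n,r)$ and uniformly in $n$,
$$
\Delta=\partial_d^2+\Delta_\xi+O(r)\nabla_\xi^2+O(1)\nabla .
$$
Fix a nonzero real function $\psi\in C_c^\infty((0,1)\times\{|\xi|<1/4\})$. Fix a smooth function $\theta$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. We define the glancing wave packet
$$
w_n=e^{i\lambda(t-\xi_1)}\,\psi(t/r,\xi/r)\,\theta(Rd/r).
$$
Since $\partial_\nu w_n=0$, it is a solution with zero normal stress and sources
$$
f_n=(\partial_t^2-\Delta)w_n,\qquad\mathbf p_n=\sqrt a\,\nabla\partial_tw_n .
$$
Its boundary velocity satisfies $\|h_n\|_T^2\ge c\lambda^2r^N$ once $r<T$.

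The leading terms of order $\lambda^2$ cancel in $f_n$, so
$$
|f_n|\le C\big(\lambda/r+R^2/r^2+r\lambda^2+\lambda\big)\le C\lambda/r .
$$
The support of $w_n$ lasts for a time at most $r$, lies in $B(x_n,r)$, and has volume at most $Cr^N/R$. Also $|\nabla\partial_tw_n|\le C\lambda^2$. Therefore
$$
\|f_n\|_{L^1L^2}^2\le CR^{-1}\lambda^2r^N,\qquad\|\mathbf p_n\|_{L^2L^2}^2\le C\lambda^4r^{N+2}\varepsilon_n=CR^4\varepsilon_n\lambda^2r^N .
$$
This proves (3.1). ∎

**Proof of Theorem 3.1.** (i) The function $u_n$ of Lemma 3.2 solves (1.1) on $[0,T]$ if we take $y_0=-g_n(\cdot+\tau)/k$ on $(-\tau,T-\tau)$ and $y_0=0$ elsewhere. Then $E(0)\to0$ and $E(T)\ge1/2$.

(ii) Let $e^{s_0\tau}=|k|/\delta$, so that $s_0\ge0$. Young's inequality gives
$$
\operatorname{Re}\langle g,y\rangle_Y\le-\frac\delta2\|y(t)\|_Y^2+\frac\delta2e^{2s_0\tau}\|y(t-\tau)\|_Y^2 .
$$
By (2.1), the equivalent energy
$$
\mathcal E(t)=E_0(t)+\frac\delta2\int_{t-\tau}^te^{2s_0(t-t')}\|y(t')\|_Y^2\,dt'
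$$
satisfies $\mathcal E'\le2s_0\mathcal E$. This is the upper bound.

For the lower bound, take $u_n$ from Lemma 3.2 with $T=\tau$. Extend it by zero for $t<0$, and continue it for $t>\tau$ with $g_n=-y_n$. By (2.1), $E_0(\tau)\to0$. Hence $g_n\to0$ in $L^2(\mathbb R;Y)$ and $y_n\to0$ in $L^2(\tau,\infty;Y)$.

Fix an integer $p\ge1$ and set
$$
\tilde u_n(t)=\sum_{j=0}^{p-1}(-k/\delta)^ju_n(t-j\tau),
$$
with the history $\tilde y_n=-(\delta/k)\,y_n(\cdot+\tau)$ on $(-\tau,0)$. For $-1\le j\le p-1$ we have
$$
\tilde y_n=(-k/\delta)^jy_n(\cdot-j\tau)+o(1)\quad\text{in }L^2(j\tau,(j+1)\tau;Y).
$$
It follows that $\tilde g_n+\delta\tilde y_n+k\tilde y_n(\cdot-\tau)\to0$ in $L^2(0,p\tau;Y)$.

We compare $\tilde u_n$ with the exact solution of (1.1) having the same data. By (2.2), applied on $p$ successive intervals, their boundary velocities differ by $o(1)$. The data have norm $\delta/|k|$, and the boundary velocity on the last interval has norm $(|k|/\delta)^{p-1}+o(1)$. Thus $\|e^{p\tau\mathcal A}\|\ge(|k|/\delta)^p$. The semigroup property gives the lower bound for all $t$. ∎

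Theorems 2.1 and 3.1 together give the criterion announced in the abstract.

**Corollary 3.3.** *Let $N\ge2$ and assume (H). The following are equivalent.*

1. *$\Theta(a)>0$.*
2. *System (1.1) with $\delta=0$ is well-posed for some $k\ne0$ and some $\tau>0$.*
3. *System (1.1) defines a bounded semigroup for some $\delta\ge0$, some $|k|>\delta$ and some $\tau>0$.*
4. *There is $\gamma>0$ such that (1.1) is well-posed and strongly stable for all $\delta\ge0$, $\tau>0$ and $k^2<\delta^2+\gamma^2$.*

For $a\in C^1(\overline\Omega)$, the condition $\Theta(a)>0$ means that $a$ and $\nabla a$ have no common zero on $\Gamma_1$. Indeed, $a=o(r)$ on balls about a common zero, while $a\ge cd$ near $\Gamma_1$ if there is none. Under the customary assumption $|\nabla a|^2\le Ca$, the positivity on $\Gamma_1$ required in [18] is therefore necessary.

On the other hand, $a=d\,\chi_{\mathcal O}$ satisfies the criterion whenever the measurable set $\mathcal O$ fills a fixed fraction of every small ball centered on $\Gamma_1$. Such a set can be a union of disjoint interior balls of arbitrarily small total volume.

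The next example shows that some hypothesis on $a$ is needed in Theorem 2.1. Its viscous layers act as mirrors.

**Proposition 3.4.** *Let $N\ge2$, let $l_0>0$ be small, and put $l_{n+1}=l_n^4$. Let $a$ be the characteristic function of $\bigcup_n\{l_n^2<d<l_n\}$. Then $\Theta(a)>0$, but the conclusions of Theorem 3.1 hold.*

*Proof.* For small $r$, the length of $(0,r)\cap\bigcup_n(l_n^2,l_n)$ is at least $r/2$ if $2l_n^2\le r\le l_n$. It is at least $l_n^4/2\ge r^2/8$ if $l_{n+1}\le r\le2l_n^2$. Hence $\Theta(a)>0$.

It remains to verify (3.1). Write $l=l_n$, $r=l^{3/2}$ and $\lambda=\pi/(2l^2)$. With $\xi$, $\psi$ and $\theta$ as above, let $A=e^{i\lambda t}\psi(t/r,\xi/r)$, and set
$$
w_n=A\cos(\lambda d)\,\chi_{\{d<l^2\}},\qquad\Psi=\lambda A\,\theta(d/l)\,\chi_{\{d>l^2\}}\nabla d .
$$
For large $n$, both $w_n$ and the normal component of $\nabla w_n-\Psi$ are continuous across $\{d=l^2\}$. Also $a=1$ where $\Psi\ne0$. So $w_n$ is a solution with zero normal stress and sources
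$$
\mathbf p_n=\sqrt a\,\nabla\partial_tw_n+\Psi,\qquad f_n=\partial_t^2w_n-\operatorname{div}(\nabla w_n-\Psi).
$$
We have $|f_n|\le C\lambda/r$ for $d<l^2$ and $|f_n|\le C\lambda/l$ for $l^2<d<l$. The term $\sqrt a\,\nabla\partial_tw_n$ is supported in $\{d\le l^4\}$, where it is $O(\lambda/r)$. The left side of (3.1) is therefore at most
$$
C\lambda^2r^N\big(l^2/r+r/l+l^4/r^2+l\big)=o(\lambda^2r^N),
$$
while $\|h_n\|_T^2\ge c\lambda^2r^N$. ∎

## 4. Wave equation with a large gain and a small boundary delay

Theorem 2.1 covers small purely delayed gains. We now show that, under (H), the same quantity $\Theta(a)$ decides what happens to large ones.

**Theorem 4.1.** *Let $N\ge1$ and $\delta=0$.*

*(i) Let $0\le a\in L^\infty(\Omega)$ with $\Theta(a)<\infty$. There is $C$, depending only on $\Omega$ and $\Gamma_1$, such that for every $k>C(1+\Theta(a))$ there are arbitrarily small delays for which (1.1) has exponentially growing solutions.*

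*(ii) Assume (H) and $\Theta(a)=\infty$. For every $k>0$ there is $\tau_0>0$ such that assertions (a)–(c) of Theorem 2.1 hold for $0<\tau<\tau_0$.*

*Proof.* (i) As in [14], we use the spectral radius of the transfer function. For $\operatorname{Re}s>0$, let $\mathbf G(s)g=v|_{\Gamma_1}$, where $v\in V$ solves
$$
\int_\Omega\big((s^{-1}+a)\nabla v\cdot\nabla\bar\varphi+sv\bar\varphi\big)=\int_{\Gamma_1}g\bar\varphi\qquad\text{for all }\varphi\in V .
$$
The operators $\mathbf G(s)$ are compact and accretive on $Y$, and holomorphic in $s$. On the sector $\Sigma=\{|\arg s|\le\pi/4\}$ we have
$$
\operatorname{Re}\langle g,v\rangle_Y\ge\sqrt2\,\|v\|\|\nabla v\|\ge c\|v\|_Y^2 ,
$$
and so
$$
\|\mathbf G(s)\|\le C\qquad\text{for }s\in\Sigma.\tag{4.1}
$$

For $s>0$, the operator $\mathbf G(s)$ is self-adjoint, and its spectral radius is
$$
\operatorname{spr}\mathbf G(s)=\sup_{v\in V\setminus\{0\}}\frac{\|v\|_Y^2}{\int_\Omega\big((s^{-1}+a)|\nabla v|^2+s|v|^2\big)} .
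$$
Choose $x_n\in\Gamma_1$ and $r_n\to0$ with $\int_{\Omega\cap B(x_n,r_n)}a\le(1+\Theta(a))r_n^{N+1}$. The test function $v=\theta(|x-x_n|/r_n)$ gives $\operatorname{spr}\mathbf G(1/r_n)\ge2c_0$, where $c_0=c/(1+\Theta(a))$.

Suppose that $\operatorname{spr}\mathbf G(s)\le c_0$ on $\partial\Sigma\cap\{|s|\ge\Lambda\}$ for some $\Lambda$. By Theorem A.3 and (4.1), $\log\operatorname{spr}\mathbf G$ is subharmonic and bounded above in $\Sigma$. The Phragmén–Lindelöf principle gives
$$
\log\operatorname{spr}\mathbf G(s)\le\log c_0+C_\Lambda\operatorname{Re}(1/s)\qquad\text{on }\Sigma\cap\{|s|\ge\Lambda\}.
$$
This fails at $s=1/r_n$ for large $n$. By conjugation symmetry, there are therefore $\Lambda_j\to\infty$ with $\operatorname{spr}\mathbf G(\Lambda_je^{i\pi/4})>c_0$.

For $s=\Lambda_je^{i\vartheta}$ with $0<\vartheta\le\pi/4$, put
$$
p_j(\vartheta)=\max_{z\in\sigma(\mathbf G(s))}|z|\,e^{-(\pi+\arg z)\cot\vartheta},
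$$
where $|\arg z|\le\pi/2$. This function is continuous, because the spectrum of a compact operator depends continuously on the operator. It satisfies
$$
p_j(\pi/4)\ge c_0e^{-3\pi/2},\qquad p_j(\vartheta)\le Ce^{-(\pi/2)\cot\vartheta}.
$$
If $k>e^{3\pi/2}/c_0$, then $p_j(\vartheta)=1/k$ for some $\vartheta$ bounded away from zero independently of $j$.

Let $z$ be a maximizing eigenvalue, and set $\tau=(\pi+\arg z)/\operatorname{Im}s$. Then $ke^{-s\tau}z=-1$. If $\mathbf G(s)g=zg$ with $g\ne0$, the function $u=s^{-1}e^{st}v$ solves (1.1) and grows exponentially. Finally $\tau=O(1/\Lambda_j)$.

(ii) If $\mu$ vanished at a point of $\Gamma_1$, hypothesis (H) would give $\Theta(a)<\infty$. Hence $a\ge\mu\ge c>0$ on a collar of $\Gamma_1$. On this collar, Lemma 2.3 gives $\|v\|_{L^2}\le CQ/\lambda$, and clearly $\|\nabla v\|_{L^2}\le CQ/\sqrt\lambda$. The multiplicative trace inequality and (2.7) therefore improve (2.9) to
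$$
\|v\|_Y^2\le C(1+|\lambda|)^{-1/2}\big(\|g\|_Y^2+D+\|F\|_X^2\big).\tag{4.2}
$$

Let $g=-ke^{-i\lambda\tau}v+h$. By (4.2) and (2.5), estimate (2.15) holds for $|\lambda|\ge\Lambda$, where $\Lambda$ depends on $k$ but not on $\tau$. For $|\lambda|\le\Lambda$ and $\tau\le1/\Lambda$ we have $\cos\lambda\tau\ge1/2$, and (2.15) follows from (2.5) alone. Steps 2 and 3 of the proof of Theorem 2.1 now apply.

It remains to prove boundedness. The transfer function of $\mathcal G_k$ at $i\lambda\ne0$ is the map $h\mapsto v|_{\Gamma_1}$ for (2.3) with $F=0$ and $g=h-kv$. For this problem, (2.5) gives $\|g\|_Y^2+D\le C_k\|h\|_Y^2$. By (4.2), the transfer function has norm at most $C_k(1+|\lambda|)^{-1/4}$.

Let $\mathcal T_\tau$ be the right shift by $\tau$ on $L^2(0,\infty;Y)$. By Plancherel's theorem, for small $\tau$,
$$
\|k\mathcal G_k(I-\mathcal T_\tau)\|\le C_k\sup_{\lambda\in\mathbb R}\frac{|1-e^{-i\lambda\tau}|}{(1+|\lambda|)^{1/4}}\le\frac12 .
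$$
The boundary condition of (1.1) reads $g=h-ky$ with $h=k(y-y(\cdot-\tau))$. By (2.2) and causality, $\|y\|_T\le CE(0)^{1/2}+\frac12\|y\|_T$. Then (2.1) gives $E(t)\le CE(0)$, and Theorem A.1 completes the proof. ∎

## 5. String with Kelvin–Voigt damping away from the delayed end

A string has no glancing waves, so a remote viscoelastic part can be effective. This is the geometry of [8]. Let $\Omega=(0,L)$, $\Gamma_1=\{L\}$ and $0<\beta<L$. We assume that $a=0$ on $(\beta,L)$, and that $\mathfrak a(r)=a(\beta-r)$ is positive and nondecreasing on some interval $(0,r_0)$. The relevant condition is
$$
\limsup_{r\to0}\ \frac{\mathfrak a(r)^2}{\int_0^r\mathfrak a}<\infty.\tag{H1}
$$
For $\mathfrak a(r)=r^\alpha$ it means $\alpha\ge1$. This exponent is familiar from the decay theory of the string without feedback; see [13].

**Theorem 5.1.** *In the above setting, the following hold.*

*(i) If (H1) holds, then so do all the conclusions of Theorem 2.1.*

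*(ii) If (H1) fails, then for every $\delta\ge0$ and every $|k|>\delta$ there are arbitrarily small delays for which (1.1) has exponentially growing solutions.*

*Proof.* With $\sigma=u'+av'$, problem (2.3) becomes
$$
\sigma'=i\lambda v-f_2,\qquad v'=\frac{i\lambda\sigma-f_1'}{1+i\lambda a}=i\lambda\sigma+\frac{\lambda^2a\sigma-f_1'}{1+i\lambda a}.\tag{5.1}
$$

(i) It suffices to prove (2.9) for large $\lambda$. Define $r_\lambda\to0$ by $\lambda^2\int_0^{r_\lambda}\mathfrak a=1$. By (H1), $\lambda a\le C_3$ on $(\beta-r_\lambda,\beta)$.

By (5.1), the function $W=(|v|^2+|\sigma|^2)^{1/2}$ satisfies $|W'|\le\lambda^2aW+|f_1'|+|f_2|$. Gronwall's lemma gives
$$
W(L)\le C\big(W(x)+\|F\|_X\big)\qquad\text{for }x\in[\beta-r_\lambda,L].
$$
Put $\varepsilon=1/(4C_3)$. Starting from $\beta$, divide $(\beta-r_\lambda,\beta)$ into intervals $I_j$ of length $\varepsilon/\lambda$, and discard the incomplete last one. By monotonicity,
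$$
\tfrac12=1-2\varepsilon C_3\le\varepsilon\lambda\sum_j\inf_{I_j}a\le1.\tag{5.2}
$$
We integrate the first equation of (5.1) against a bump function on $I_j$ of integral one. This bounds a mean value of $v$ by $C(\sqrt\lambda\,\|\sigma\|_{L^2(I_j)}+\|F\|_X)$. The second equation gives the same bound for the oscillation of $v$ on $I_j$, and it clearly holds for $\min_{I_j}|\sigma|$. Therefore
$$
W(L)^2\le C\Big(\lambda\int_{I_j}|\sigma|^2+\|F\|_X^2\Big).
$$
We multiply by $\lambda\inf_{I_j}a$ and sum over $j$. Using (5.2) and $\lambda|\sigma|\le(1+C_3)|v'|+|f_1'|$, we obtain $W(L)^2\le C(D+\|F\|_X^2)$. This implies (2.9).

(ii) Choose $r_n\to0$ along which the quotient in (H1) tends to infinity, and let $x_n=\beta-r_n$. We can then choose $\lambda=\lambda_n\to\infty$ such that
$$
\lambda\,\mathfrak a(r_n)\to\infty,\qquad\lambda^2\int_0^{r_n}\mathfrak a\to0,\qquad\cos\lambda(L-x_n)=0 .
$$
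The last condition requires only a bounded change of $\lambda_n$.

Let $(v,\sigma)$ solve (5.1) with $F=0$, $v(0)=0$ and $\sigma(0)=1$. Then
$$
(\sigma\bar v)'=i\lambda|v|^2+(a-i/\lambda)|v'|^2 .\tag{5.3}
$$
Let $P=|\sigma(x_n)v(x_n)|$. The real part of (5.3) gives $\int_0^{x_n}a|v'|^2\le P$.

Let $\chi$ be a cutoff that vanishes for $x\le\beta-r_0$ and equals one for $x\ge\beta-r_0/2$. In the next two estimates, norms are taken in $L^2(0,x_n)$. We have $\|\chi v'\|^2\le P/\mathfrak a(r_n)$ and $\|\chi'\sigma\|^2\le CP$. We multiply (5.3) by $\chi^2$, integrate and take imaginary parts. For large $n$ this gives
$$
\lambda\|\chi v\|^2\le2P+C\sqrt P\,\|\chi v\| ,
$$
so $\lambda\|\chi v\|^2\le CP$. It follows that
$$
|v(x_n)|^2=\int_0^{x_n}(\chi^4|v|^2)'\le2\|\chi v\|\|\chi v'\|+C\|\chi v\|^2=o(P).
$$
Thus $v(x_n)=o(|\sigma(x_n)|)$.

By (5.1), the transfer matrix from $x_n$ to $L$ differs by $O(\lambda^2\int_0^{r_n}\mathfrak a)$ from the unitary matrix for $a=0$. The latter maps $(v,\sigma)$ to $\pm i(\sigma,v)$. Hence $\sigma(L)/v(L)\to0$.

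Let $\zeta(s)$ be the quotient $\sigma(L)/v(L)$ computed with $s$ in place of $i\lambda$. For $\operatorname{Re}s>0$ we have $\zeta(s)=1/\mathbf G(s)$ and $\operatorname{Re}\zeta(s)>0$. Moreover $\zeta$ is continuous at $i\lambda_n$, and $\zeta(i\lambda_n)\to0$. A growing solution of (1.1) exists whenever
$$
\zeta(s)+\delta+ke^{-s\tau}=0,\qquad\operatorname{Re}s>0 .
$$
For $s=\xi+i\lambda_n$ with $\xi>0$, put
$$
\tau(\xi)=\frac{\vartheta-\arg(\zeta(s)+\delta)}{\lambda_n}\in\Big[\frac\pi{2\lambda_n},\frac{5\pi}{2\lambda_n}\Big],
$$
where $\vartheta=\pi$ if $k>0$ and $\vartheta=2\pi$ if $k<0$. The equation then reduces to
$$
e^{\xi\tau(\xi)}|\zeta(s)+\delta|=|k| .
$$
For large $n$, the left side is smaller than $|k|$ when $\xi$ is near $0$. It tends to infinity with $\xi$, because $|\zeta+\delta|\ge|\zeta|\ge c$ on $\Sigma$ by (4.1). The intermediate value theorem provides a root, and the corresponding delay is $O(1/\lambda_n)$. ∎

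**Remark 5.2.** A step coefficient violates (H1). On the other hand, $E_0+\frac\delta2\int_{t-\tau}^t\|y\|_Y^2$ is nonincreasing when $|k|\le\delta$. Thus, for the boundary delay system of [8] with unit stiffness and $\delta>0$, the semigroup is bounded for every delay if and only if $|k|\le\delta$.

## Appendix A. Stability notions and standard results

A bounded $C_0$-semigroup $e^{tA}$ on a Hilbert space is *strongly stable* if all its orbits tend to zero. It is *exponentially stable* if $\|e^{tA}\|\le Ce^{-ct}$ for some $c>0$. It is *polynomially stable of order $\alpha>0$* if $\|e^{tA}(I-A)^{-1}\|\le Ct^{-\alpha}$.

**Theorem A.1** (Arendt–Batty [2], Huang [9], Prüss [19], Borichev–Tomilov [4]). *Let $e^{tA}$ be a bounded $C_0$-semigroup on a Hilbert space with $i\mathbb R\subset\rho(A)$. Then it is strongly stable. It is exponentially stable if and only if $(i\lambda-A)^{-1}$ is uniformly bounded for $\lambda\in\mathbb R$. It is polynomially stable of order $\alpha$ if and only if $\|(i\lambda-A)^{-1}\|=O(|\lambda|^{1/\alpha})$ as $|\lambda|\to\infty$.*

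The next estimate is the interpolation inequality of Lebeau and Robbiano, applied to the function $e^{\lambda s}z(x)$.

**Theorem A.2** ([11, 12]). *For every nonempty open set $\mathcal O\subset\Omega$ there is $C$ such that, for all $\lambda\ge1$ and $z\in H^2(\Omega)\cap H_0^1(\Omega)$,*
$$
\int_\Omega|z|_\lambda^2\le e^{C\lambda}\Big(\|(\Delta+\lambda^2)z\|^2+\int_{\mathcal O}|z|_\lambda^2\Big).
$$

**Theorem A.3** (Vesentini [21]). *The logarithm of the spectral radius of a holomorphic family of bounded operators is subharmonic, or identically $-\infty$.*
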